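# Error Estimation at Every Sample Size from Unlabelled Examples and a Better-than-Chance Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well one can estimate the error of the classifier that an arbitrary learning algorithm produces from its whole training sample. Parity functions show that, at a prescribed sample size $n$, accurate estimation can be impossible even when the input distribution is known. We prove that for binary labels this obstruction disappears once the labels can be predicted better than by chance. Our estimators use at most $n$ unlabelled examples and rerun the algorithm on samples of their choosing; they are not computationally efficient.

If a 'pilot' classifier trained on half the sample has error at most $1/2-\alpha$, the mean squared estimation error is $O(1/(\alpha^2\ln\ln n))$, with no assumption on stability or capacity. Unequal class probabilities already supply such a pilot. If both the pilot and the final classifier have error at most $V$, the root mean squared error is $O(V((nV)^{-1/8}+V^{1/2}))$. For every large-margin algorithm on data separable with that margin, this improves the resubstitution bound $s/n$ to order $s^{7/8}/n+(s/n)^{3/2}$ at fixed confidence, where $s$ is essentially a log covering number. Without unlabelled examples, no estimator achieves such an improvement for all large-margin algorithms.

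**Keywords:** Error Estimation, Cross-Validation, Sanity-Check Bounds, Margins, Unlabelled Examples, PAC Learning

## 1 Introduction

Cross-validation tests classifiers trained on parts of a sample in order to judge a classifier trained on all of it. For a general learning algorithm these classifiers need have little in common. Anthony and Holden [2] analysed cross-validation for arbitrary algorithms that fit the sample with a margin. They obtained 'sanity-check' bounds, which are no better than those available for the training error. They explained why their method could give nothing more, and asked whether a different one could. The usual response is to assume that the algorithm is stable. Here we leave the algorithm arbitrary and change the estimator.

There are two obstacles. First, we show that no estimator based on the labelled sample alone improves on the order of the sanity-check bound for all large-margin algorithms. We therefore allow the estimator some unlabelled examples. Second, even a known input distribution is not always enough. Gastpar, Nachum, Shafer and Weinberger [8, 9] showed that when a parity function is learned from a sample of critical size, the error cannot be estimated to within a constant.

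Our main result is that the second obstacle needs labels that look like fair coin tosses. Suppose that a classifier trained on half the sample has a fixed advantage over random guessing. Then, given unlabelled examples and the ability to rerun the algorithm, the error of *any* algorithm on the full sample can be estimated consistently. The bound is uniform over algorithms and distributions, and no sample size is exceptional. For instance, uniformly consistent estimation is possible when the classes occur in proportions 51:49, and impossible when they occur in proportions 50:50.

The rate in this generality is very slow. We obtain polynomial bounds when the half-sample classifier is rarely wrong by a large margin, and when both classifiers have small error. The second of these gives better than sanity-check accuracy for every large-margin algorithm on separable data. Our estimators solve convex programmes of enormous size, so the results concern what is statistically possible. They give no new upper bound for ordinary cross-validation.

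Section 2 fixes the model and Section 3 reviews earlier work. Section 4 defines the estimators, and Section 5 states the upper and lower bounds. Sections 6 and 7 apply the results to classes of finite fat-shattering dimension and to neural networks. The main proofs are collected in Section 8, and Section 9 lists open problems.

## 2 Error estimation

Let $P$ be a distribution on $X\times\{-1,1\}$, and let $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ be drawn from $P^n$, where $n\ge4$. A *learning algorithm* $L$ maps every finite sample to a real-valued function on $X$. The *error* of such a function $f$ is
$$\mathrm{er}_P(f)=P\{\mathrm{sgn}(f(x))\ne y\},$$
where $\mathrm{sgn}(0)=1$. We wish to estimate the random quantity $\mathrm{er}_P(L(\mathbf z))$.

The algorithm may depend on the order of the sample. If it is randomized, its seed is drawn first and regarded as part of $L$. We assume that predictions are measurable in the sample and the input.

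Let $\mathcal H$ be a class of functions from $X$ to $[-1,1]$, and let $\gamma\in(0,1)$. A *$\gamma$-margin algorithm* for $\mathcal H$ returns an $f\in\mathcal H$ with $y_if(x_i)\ge\gamma$ for all $i$ whenever one exists. We call $P$ *$\gamma$-separable* if some $f\in\mathcal H$ has $yf(x)\ge\gamma$ almost surely. For $\{-1,1\}$-valued classes these are the usual notions of a consistent algorithm and a realisable distribution.

Throughout, $C$ denotes an absolute constant whose value may change. We write $\mathbf E[Y;G]$ for the expectation of $Y$ times the indicator of the event $G$.

## 3 Previous related work

### 3.1 Sanity-check bounds

Let $\mathcal N_\infty(\mathcal H,\epsilon,n)$ be the largest $\epsilon$-covering number, in the maximum metric, of the restriction of $\mathcal H$ to $n$ points. The following resubstitution bound is our benchmark.

**Theorem 1 ([3, 17], as stated in [2, Section 5.3])** *With probability at least $1-\delta$, every $f\in\mathcal H$ with $y_if(x_i)\ge\gamma$ for all $i$ satisfies $\mathrm{er}_P(f)<4s/n$, where*
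$$s=\ln(4/\delta)+\ln\mathcal N_\infty(\mathcal H,\gamma/2,2n).\tag{1}$$

The training error of a $\gamma$-margin algorithm, which is zero, is thus accurate to order $s/n$. The holdout and cross-validation bounds of [2] are at least of this order.

Kearns and Ron [13] introduced the term 'sanity-check bound' in their study of the leave-one-out estimate. Capacity-free bounds are known for stable algorithms [5], and for a classifier chosen at random from those trained during cross-validation [4]. Recent lower bounds for cross-validation appear in [15].

### 3.2 General estimators

Gastpar et al. [8] showed that, when the sample is too small for learning, an estimator that sees only the sample and the output classifier cannot be uniformly accurate. In [8, 9] they also obtained impossibility results for estimators that know the algorithm, using parities and other nearly orthogonal functions. In [9] they identified the best accuracy under a given prior with a conditional variance. Elder [6] had used linear classification problems to exhibit related difficulties in Bayesian adaptive data analysis. See [7] for a general treatment of sample-dependent events.

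Kääriäinen [12] used unlabelled examples to transfer an error bound from one classifier to another. The price is the probability that the two disagree, which can be as large as the errors themselves. Talwar [19] considers unlabelled examples in a model where the classifier may also be built from outside information. In our model it is built from the sample by a known algorithm.

### 3.3 Pinning

The 'pinning lemma' of Montanari [14] and Raghavendra and Tan [16] says that revealing a *random number* of randomly chosen binary variables makes most remaining pairs nearly uncorrelated. Parities show that this is false for a prescribed number. Our technical contribution is to obtain conclusions of this kind for a prescribed number of variables when those variables are biased. Lemma 12 uses the idea of Hájek's projection [11], and Lemma 13 is in the spirit of the Ghirlanda–Guerra identities [10].

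## 4 New estimators

### 4.1 The pilot and the pool

Put $k=\lfloor n/2\rfloor$ and write $\mathbf z=\mathbf z'\mathbf z''$, where $\mathbf z''$ has length $k$. Let $L_0$ be any learning algorithm, and set
$$f_0=L_0(\mathbf z'),\qquad f=L(\mathbf z).$$
We call $f_0$ the *pilot*. Natural choices for $L_0$ are $L$ itself and a constant algorithm.

The estimator also receives $2k$ independent unlabelled examples from the marginal of $P$. List the $k$ inputs of $\mathbf z''$ followed by these examples, and shuffle the list uniformly. This gives the *pool* $(\xi_a)_{a\in I}$, where $I=\{1,\dots,3k\}$. Let $\sigma$ be the permutation used, so that $\xi_{\sigma(1)},\dots,\xi_{\sigma(3k)}$ is the original list.

A *labelling* is a vector $c\in\{0,1\}^I$. It gives $\xi_a$ the label $(1-2c_a)\,\mathrm{sgn}(f_0(\xi_a))$, so $c_a=1$ means that the pilot is wrong at $\xi_a$. For a permutation $\pi$ of $I$, let
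$$T_t=\{\pi(1),\dots,\pi(t)\},\qquad U=\{\pi(2k+1),\dots,\pi(3k)\}.$$
We write $\psi[S]$ for the average of a vector $\psi$ over $S\subseteq I$, and $\langle\psi\rangle$ for $\psi[U]$. Products of vectors are taken coordinatewise.

Given $\pi$ and $c$, run $L$ on $\mathbf z'$ followed by $\xi_{\pi(1)},\dots,\xi_{\pi(k)}$ with the labels specified by $c$. Let $w_a$ be $1$ if the resulting classifier and the pilot differ in sign at $\xi_a$, and $0$ otherwise. The error of this classifier on $U$ is
$$\theta(\pi,c)=\langle w+(1-2w)c\rangle.\tag{2}$$
Each of these runs uses exactly $n$ examples, whereas the runs in cross-validation use fewer.

### 4.2 The pooled estimates

A *rule* is a function $r(\pi,c)\in[0,1]$ that depends on $c$ only through its restriction to $T_k$.

**Definition 2 (Pooled estimate)** *Given a weight $\omega(\pi,c)\in[0,1]$, choose a rule $r$ minimising*
$$\max_c\ \mathbf E_\pi\left[\omega(\pi,c)\,(r(\pi,c)-\theta(\pi,c))^2\right],$$
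*where $\pi$ is uniform. The pooled estimate is the value of $r$ at $\sigma$ and the observed labels of $\mathbf z''$.*

This is a finite convex programme which does not involve $P$. We use three weights.

1. The estimate $\mathrm{est}_1$ uses $\omega=\langle1-2c\rangle^2$. It has no parameters.

2. The estimate $\mathrm{est}_2$ has parameters $\gamma>0$, $\rho\in(0,1]$ and $\beta\in[0,1]$. Put $\Gamma=\{a:|f_0(\xi_a)|\ge\gamma\}$ and $\beta'=\beta+(\rho k)^{-1/2}$. The weight is the indicator that
$$\frac{|\Gamma|}{3k}\ge\frac\rho2\quad\text{and}\quad\frac1{3k}\sum_{a\in\Gamma}c_a\le2\rho\beta'.$$

3. The estimate $\mathrm{est}_3$ has a parameter $V\in(0,1]$. The weight is the indicator that $\sum_ac_a\le6Vk$ and $\langle w\rangle\le6V$. The result is replaced by $V$ if it exceeds $V$.

For fixed $n$ and fixed parameters there are only finitely many possible tables $(\omega,\theta)$. We fix one minimiser for each table, which makes the estimates measurable.

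## 5 Results

### 5.1 Main theorems

Theorems 3–5 hold for every $n\ge4$, every pair of algorithms $L,L_0$, and every $P$. Expectations are over the sample, the unlabelled examples and the shuffle.

**Theorem 3**
$$\mathbf E\left[(1-2\,\mathrm{er}_P(f_0))^2\,(\mathrm{est}_1-\mathrm{er}_P(f))^2\right]\le\frac{C}{\ln\ln n}.$$
*In particular, if the pilot is constant and $|P\{y=1\}-1/2|\ge\alpha>0$, then*
$$\mathbf E(\mathrm{est}_1-\mathrm{er}_P(f))^2\le\frac C{\alpha^2\ln\ln n}.$$

A real-valued pilot may have a large overall error and still be reliable where its output is far from zero. The next result makes use of this.

**Theorem 4** *Let $G$ be the event that $P\{|f_0(x)|\ge\gamma\}\ge\rho$ and $P\{yf_0(x)\le-\gamma\}\le\beta\rho$. Then*
$$\mathbf E\left[(\mathrm{est}_2-\mathrm{er}_P(f))^2;G\right]\le C\left(\sqrt\beta+(\rho n)^{-1/4}\right).$$

When the errors are small, we want an estimation error that is smaller still.

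**Theorem 5** *Let $G_V$ be the event that $\mathrm{er}_P(f_0)\le V$ and $\mathrm{er}_P(f)\le V$. Then*
$$\mathbf E\left[(\mathrm{est}_3-\mathrm{er}_P(f))^2;G_V\right]\le CV^2\left((nV)^{-1/4}+V\right).$$

Using Theorem 5 when $V\le(\ln\ln n)^{-1/3}$, and Theorem 3 otherwise, gives the following.

**Corollary 6** *If $\alpha>0$ and $0<V\le1/2-\alpha$, then one of $\mathrm{est}_1,\mathrm{est}_3$, chosen from $n$ and $V$ alone, satisfies*
$$\mathbf E\left[(\mathrm{est}-\mathrm{er}_P(f))^2;G_V\right]\le CV^2\left((nV)^{-1/4}+\alpha^{-2}(\ln\ln n)^{-1/3}\right).$$
*For fixed $\alpha$, this is $o(V^2)$ whenever $nV\to\infty$.*

### 5.2 Lower bounds

In the next two results the estimator may be randomized, may know $L$, and has unlimited computing power. The classes are $\{-1,1\}$-valued, so a consistent algorithm is a $\gamma$-margin algorithm for every $\gamma$.

**Theorem 7** *For integers $1\le d\le n$, there are a class $\mathcal H$ with $|\mathcal H|\le2^{2d+2}$ and a consistent algorithm $L$ with the following property. For every estimator whose only data is $\mathbf z$, there is a realisable $P$ such that*
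$$\Pr\left\{|\mathrm{est}-\mathrm{er}_P(L(\mathbf z))|\ge\frac d{4n}\right\}\ge\frac18.$$
*Under this $P$, all labels equal $1$ and every member of $\mathcal H$ has error at most $d/n$.*

The second result is a diluted form of the parity example of [8].

**Theorem 8** *For integers $1\le d\le n$, there are a class $\mathcal H$ with $|\mathcal H|=2^{d+1}$ and a distribution on $X$ with the following properties. Any two members of $\mathcal H$ disagree with probability at most $d/(2n)$. For every consistent $L$ and every estimator, even one that knows this distribution, some target in $\mathcal H$ gives*
$$\Pr\left\{|\mathrm{est}-\mathrm{er}_P(L(\mathbf z))|\ge\frac d{4n}\right\}\ge\frac1{27\sqrt d}.$$
*If $d=n$, the probability is at least $1/5$ for some target with $P\{y=1\}=1/2$.*

### 5.3 Discussion

**The hypotheses.** Theorem 7 shows that the unlabelled examples cannot be dropped from Theorems 3 and 5. The last part of Theorem 8 shows that the factor $(1-2\,\mathrm{er}_P(f_0))^2$ cannot be dropped from Theorem 3. With $V=d/n$, Theorem 8 also gives a mean squared error of order at least $V^2(nV)^{-1/2}$. So the condition $nV\to\infty$ in Corollary 6 is needed, and the exponent $1/4$ in Theorem 5 cannot be raised beyond $1/2$.

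The conditions on the pilot can be tested by an ordinary holdout estimate on $\mathbf z''$. A crude upper bound on $\mathrm{er}_P(f)$, as needed in Theorem 5, follows by measuring the disagreement of $f$ and $f_0$ on the unlabelled examples.

**Why bias helps.** The following informal account may help in reading the proof of Theorem 3. Estimation is hard when a Bayesian predictor would improve abruptly on seeing a few more labels. Suppose this happens at a prescribed sample size. Then the probability assigned to the correct label must rise by about the same factor at all points, since otherwise the composition of the sample would shift the moment of the jump. For parities, that probability rises from $1/2$ to $1$ everywhere. However, its average *signed by the label* stays close to the mean label at all times. If the mean label is nonzero, the common factor must therefore be $1$.

## 6 General 'dimension-based' bounds

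We now return to the setting of [2].

**Theorem 9** *Let $L$ be any $\gamma$-margin algorithm for $\mathcal H$, let $P$ be $\gamma$-separable, and let $\delta\in(0,1/3)$. Take $L_0=L$ and $V=\min\{1,8s/n\}$, with $s$ as in (1). Then, with probability at least $1-3\delta$,*
$$|\mathrm{est}_3-\mathrm{er}_P(L(\mathbf z))|\le\frac C{\sqrt\delta}\left(\frac{s^{7/8}}n+\Big(\frac sn\Big)^{3/2}\right).$$

Indeed, Theorem 1 applied to $\mathbf z'$ and to $\mathbf z$ shows that $G_V$ has probability at least $1-2\delta$. Theorem 5 and Markov's inequality give the rest.

For fixed $\delta$, the bound is $o(s/n)$ whenever $s\to\infty$ and $s/n\to0$. It is $O(s^{7/8}/n)$ once $n\ge s^{5/4}$. On the class of Theorem 7, with $n\ge d^{5/4}$, unlabelled examples therefore improve the attainable accuracy from order $d/n$ to $O(d^{7/8}/n)$. By Theorem 8, accuracy $o(d/n)$ is impossible in general when $\delta$ is much smaller than $d^{-1/2}$.

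Let $d=\mathrm{fat}_{\mathcal H}(\gamma/8)$ be the fat-shattering dimension of $\mathcal H$ at scale $\gamma/8$. For $1\le d\le n$, the covering bound of Alon et al. [1] (see [2, Theorem 13]) gives
$$s\le C\left(d\ln^2(2n/\gamma)+\ln(1/\delta)\right).$$
So, for fixed $\delta$ and up to logarithmic factors, Theorem 9 replaces $d/n$ by $d^{7/8}/n+(d/n)^{3/2}$.

## 7 Application to neural networks

Consider the $\ell$-layer networks of [2, Section 8]. They have $r$ inputs in $[-1,1]$, activation $\tanh(\cdot/2)$ and zero thresholds, and the absolute weights into each unit sum to at most $B$, where $B\ge1/2$. Bartlett's bound, as quoted there, gives
$$\mathrm{fat}_{\mathcal H}(\gamma/8)\le D=\tfrac16(384/\gamma)^{2\ell}(2B)^{\ell(\ell+1)}\log_2(2r+2).$$
On $\gamma$-separable data, the error of any $\gamma$-margin training procedure can therefore be estimated to within $D^{7/8}/n+(D/n)^{3/2}$, at fixed confidence and up to logarithmic factors.

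Theorems 3 and 4 need neither weight bounds nor separability. They apply to networks of any size, trained in any way, under the stated conditions on the pilot.

## 8 Proofs

### 8.1 Reduction to a Bayesian problem

Fix $\mathbf z'$ and the pool. A *prior* is any distribution for $c$. We always take $\pi$ uniform and independent of $c$.

**Lemma 10** *Suppose that for every $\mathbf z'$, every pool and every prior, some rule has $\mathbf E[\omega(r-\theta)^2]\le\epsilon$. Give the unlabelled examples hidden labels according to $P$, and let $c^*$ be the resulting true labelling. Then the pooled estimate satisfies*
$$\mathbf E\left[\omega(\sigma,c^*)(\mathrm{est}-\theta(\sigma,c^*))^2\right]\le\epsilon.$$

**Proof** The rules and the priors form compact convex sets. The payoff is continuous, convex in the rule and linear in the prior. By the minimax theorem [18], the minimum in Definition 2 is at most $\epsilon$.

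The $3k$ labelled examples are independent and identically distributed. So $\sigma$ is uniform given $\mathbf z'$, the pool and $c^*$. The chosen rule depends only on $\mathbf z'$ and the pool, and the result follows. □

Write $\theta^*=\theta(\sigma,c^*)$ and $\omega^*=\omega(\sigma,c^*)$. Since $\theta^*$ is the error of $f$ on $k$ fresh examples,
$$\mathbf E\left[(\theta^*-\mathrm{er}_P(f))^2\mid\mathbf z\right]\le\mathrm{er}_P(f)/k.\tag{3}$$

Now fix a prior. For $S\subseteq I$, let $p_a(S)$ be the posterior probability that $c_a=1$, given the values of $c$ on $S$. Let $q_a(S)$ be the posterior probability of the actual value of $c_a$; it is positive almost surely. Let $\mathcal F_t$ be generated by $\pi$ and the values of $c$ on $T_t$. Rules are the $\mathcal F_k$-measurable variables with values in $[0,1]$, and $w$ is $\mathcal F_k$-measurable.

We repeatedly use a standard fact about sampling without replacement. If $S$ is a uniform $j$-element subset of a finite set $A$, then
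$$\mathbf E(\psi[S]-\psi[A])^2\le\frac{(\psi^2)[A]}j.\tag{4}$$

### 8.2 A potential for the logarithmic loss

In this subsection and the next, $a=\pi(3k)$. For $t\le2k$, define
$$\ell_t=-\ln q_a(T_t),\qquad\Phi_t=\mathbf E(\ell_t^2+4\ell_t).$$

**Lemma 11** *We have $0\le\Phi_t\le4$. For $t\le t'\le2k$,*
$$\mathbf E(\ell_{t'}-\ell_t)^2\le\Phi_t-\Phi_{t'}.$$

**Proof** There are two labels, and $q\ln^2q\le4e^{-2}$ on $[0,1]$. Hence $\Phi_t\le8e^{-2}+4\ln2<4$.

Put $Y=\ell_{t'}-\ell_t$. Conditioning first on $\mathcal F_{t'}$ gives
$$\mathbf E[e^Y1_{\{c_a=1\}}\mid\mathcal F_t]=p_a(T_t)\Pr\{p_a(T_{t'})>0\mid\mathcal F_t\}\le p_a(T_t).$$
The corresponding inequality holds for $c_a=0$. Thus $\mathbf E[e^Y\mid\mathcal F_t,c_a]\le1$.

Next,
$$e^Y-1-Y\ge\frac{Y^2}{2+\ell_t}.$$
For $Y\ge0$ this is clear. For $Y=-x<0$ it follows from $e^{-x}\ge(2-x)/(2+x)$ and $x\le\ell_t$. Therefore
$$(\ell_{t'}^2+4\ell_{t'})-(\ell_t^2+4\ell_t)+Y^2=(2\ell_t+4)Y+2Y^2\le(2\ell_t+4)(e^Y-1).$$
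The right side has nonpositive expectation, because $\ell_t$ is determined by $\mathcal F_t$ and $c_a$. □

### 8.3 An abrupt improvement is the same at all points

Let $K\ge2$ be an integer with $K^3\le k/2$. Put
$$t_0=k-K^3,\qquad t_1=k-K,\qquad t_2=k+2K,\qquad t_3=k+2K^3,$$
and
$$\eta(K)=(\Phi_{t_0}-\Phi_{t_1})+(\Phi_{t_2}-\Phi_{t_3}).$$
Thus $\eta(K)$ measures what is learned just before and just after the window $[t_1,t_2]$. Let $\mathcal G$ be generated by the whole labelling $c$ and the set $T_{t_0}$.

**Lemma 12** *Let $Y=\ell_{t_1}-\ell_{t_2}$ and $\mu=\mathbf E[Y\mid\mathcal G]$. Then*
$$\mathbf E(Y-\mu)^2\le6\eta(K)+216/K.$$

**Proof** Given $\mathcal G$, the index $a$ is uniform on $A=I\setminus T_{t_0}$. Define the $\mathcal G$-measurable vector $\psi$ on $A$ by $\psi_a=\mathbf E[Y\mid\mathcal G,a]-\mu$. Then $\psi[A]=0$, and
$$Y-\mu=\psi_a+\big(\ell_{t_1}-\mathbf E[\ell_{t_1}\mid\mathcal G,a]\big)-\big(\ell_{t_2}-\mathbf E[\ell_{t_2}\mid\mathcal G,a]\big).\tag{5}$$
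We bound the three terms in turn.

*First term.* Let $J=T_{t_1}\setminus T_{t_0}$ and $B=T_{t_2}\setminus T_{t_1}$. Let $\Lambda(S)$ be minus the logarithm of the posterior probability of the actual values of $c$ on $B$, given its values on $T_{t_0}\cup S$. Expanding the joint posterior probability of the values on $B\cup\{a\}$ in two orders gives
$$Y=\Lambda(J)-\Lambda(J\cup\{a\}).$$
There are $2^{3K}$ possible patterns on $B$. So each of these two variables exceeds $x$ with probability at most $2^{3K}e^{-x}$, and has $L^2$ norm at most $3K\ln2+\sqrt2\le3K$.

Given $\mathcal G$, $J$ and $B$, the index $a$ is uniform on $A\setminus(J\cup B)$. Given instead $\mathcal G$, $J\cup\{a\}$ and $B$, it is uniform on $J\cup\{a\}$. Hence
$$\mathbf E\psi_a^2=\mathbf E[\psi_aY]=\mathbf E\big[\psi[A\setminus(J\cup B)]\,\Lambda(J)\big]-\mathbf E\big[\psi[J\cup\{a\}]\,\Lambda(J\cup\{a\})\big].$$
Given $\mathcal G$, both averages are over uniform subsets of $A$ of size at least $K^3/2$. By (4) and the Cauchy–Schwarz inequality,
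$$\mathbf E\psi_a^2\le6K\left(2\,\mathbf E\psi_a^2/K^3\right)^{1/2}.$$
It follows that $\mathbf E\psi_a^2\le72/K$.

*Second term.* The variable $\ell_{t_0}$ is determined by $\mathcal G$ and $a$. So the second term has mean square at most $\mathbf E(\ell_{t_1}-\ell_{t_0})^2$, which is at most $\Phi_{t_0}-\Phi_{t_1}$ by Lemma 11.

*Third term.* Given $\mathcal G$ and $a$, draw independent uniform subsets $S,S'$ of $A\setminus\{a\}$, each of size $t_2-t_0$. Their union has size at most
$$2K^3+4K\le3K^3=t_3-t_0.$$
Enlarge the union uniformly, within $A\setminus\{a\}$, to a set $S''$ of size $t_3-t_0$. By symmetry, both $(S,S'')$ and $(S',S'')$ are uniform nested pairs.

Write $\ell(S)=-\ln q_a(T_{t_0}\cup S)$. The mean square of the third term is
$$\tfrac12\mathbf E(\ell(S)-\ell(S'))^2\le2\,\mathbf E(\ell(S)-\ell(S''))^2=2\,\mathbf E(\ell_{t_2}-\ell_{t_3})^2\le2(\Phi_{t_2}-\Phi_{t_3}).$$

The lemma follows from (5) and the inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$. □

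### 8.4 Proof of Theorem 3

Keep the notation of Section 8.3. For $i=1,2$, write $p^{(i)}=p(T_{t_i})$ and $q^{(i)}=q(T_{t_i})$. Put $\chi=1-2c$ and $m=\langle\chi\rangle$, so that $\omega=m^2$.

For $b\in U$, let
$$\lambda_b=\ln\big(q_b^{(2)}/q_b^{(1)}\big)-\mu.$$
By symmetry among the positions in $U$, Lemma 12 gives
$$\mathbf E\langle\lambda^2\rangle\le6\eta(K)+216/K.\tag{6}$$

Checking the two values of $c_b$ shows that $\chi_bq_b^{(i)}=\chi_b+c_b-p_b^{(i)}$. Consequently
$$\langle\chi q^{(i)}\rangle=m+\varepsilon_i,\qquad\text{where }\varepsilon_i=\langle c\rangle-\mathbf E[\langle c\rangle\mid\mathcal F_{t_i}].\tag{7}$$
A conditional mean minimises squared error, and $t_i\ge k/2$. So (4) gives
$$\mathbf E\varepsilon_i^2\le\mathbf E(\langle c\rangle-c[T_{t_i}])^2\le6/k.\tag{8}$$

Let $\zeta=e^{-|\mu|}$. For $x,x'\in(0,1]$ we have $|x-x'|\le|\ln x-\ln x'|$. Therefore, at every point of $U$,
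$$|\zeta q^{(2)}-q^{(1)}|\le|\lambda|\quad\text{if }\mu\ge0,\qquad|q^{(2)}-\zeta q^{(1)}|\le|\lambda|\quad\text{if }\mu<0.$$
In either case, multiplying the difference by $\chi$, averaging, and using (7) gives
$$(1-\zeta)|m|\le\langle|\lambda|\rangle+|\varepsilon_1|+|\varepsilon_2|.$$
In either case we also have $|p^{(2)}-p^{(1)}|=|q^{(2)}-q^{(1)}|\le1-\zeta+|\lambda|$. Since $|m|\le1$,
$$|m|\,\langle|p^{(2)}-p^{(1)}|\rangle\le2\langle|\lambda|\rangle+|\varepsilon_1|+|\varepsilon_2|.\tag{9}$$

Now set $r_i=\langle w+(1-2w)p^{(i)}\rangle$. Then $r_1$ is a rule, and
$$|r_1-r_2|\le\langle|p^{(2)}-p^{(1)}|\rangle.$$
By (2), $r_2=\mathbf E[\theta\mid\mathcal F_{t_2}]$. Let $\theta'$ be the average of $w+(1-2w)c$ over $T_{t_2}\setminus T_k$, which is $\mathcal F_{t_2}$-measurable. Given $c$ and $\pi(1),\dots,\pi(k)$, both $\theta$ and $\theta'$ are averages of one fixed vector over uniform subsets of $I\setminus T_k$, of sizes $k$ and $2K$. Hence, by (4),
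$$\mathbf E(r_2-\theta)^2\le\mathbf E(\theta'-\theta)^2\le C/K.$$
Combining this with (6), (8) and (9), we obtain
$$\mathbf E[m^2(r_1-\theta)^2]\le C\big(\eta(K)+1/K\big).\tag{10}$$

It remains to choose $K$. Let $K_j=2^{3^j}$, so that $K_{j+1}=K_j^3$, and let $N$ be the largest integer with $K_N\le k/2$. We may assume that $n$ exceeds an absolute constant, since otherwise the theorem is trivial. Then $N\ge(\ln\ln n)/C$.

The time intervals occurring in $\eta(K_0),\dots,\eta(K_{N-1})$ have disjoint interiors. By Lemma 11, $\Phi_t$ is nonincreasing and lies in $[0,4]$, so
$$\sum_{j<N}\big(\eta(K_j)+1/K_j\big)\le5.$$
Some $K_j$ therefore makes (10) at most $C/\ln\ln n$. This holds for every prior, so Lemma 10 applies.

Finally, let $m^*$ be the value of $m$ at $(\sigma,c^*)$, and let $M=1-2\,\mathrm{er}_P(f_0)$. Then $\mathbf E(m^*-M)^2\le1/k$, and
$$|M|\,|\mathrm{est}_1-\mathrm{er}_P(f)|\le|m^*|\,|\mathrm{est}_1-\theta^*|+|\theta^*-\mathrm{er}_P(f)|+|M-m^*|.$$
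Squaring, and using Lemma 10 and (3), completes the proof. □

### 8.5 An exchange identity

For the polynomial bounds we examine the effect of one further label. Put $T=T_k$, $a=\pi(3k)$ and $b=\pi(3k-1)$. Write $p=p(T)$, and let $\kappa_{ij}$ be the posterior covariance of $c_i$ and $c_j$ given the values on $T$. Define
$$\Delta=p_a(T\cup\{b\})-p_a(T).$$
Then
$$\Delta=\frac{\kappa_{ab}}{p_b}\ \text{ if }c_b=1,\qquad\Delta=-\frac{\kappa_{ab}}{1-p_b}\ \text{ if }c_b=0.\tag{11}$$
Also $|\kappa_{ab}|\le p_b(1-p_b)$. Fractions with zero denominator are read as zero below.

**Lemma 13** *Let $\psi_i$ be a fixed function of $i$ and $c_i$. Then*
$$\mathbf E[(\psi_b-\psi[T])\Delta^2]=\mathbf E\left[\big(\psi[I\setminus(T\cup\{a\})]-\psi[T]\big)(c_a-p_a)^2\right].$$

**Proof** Write $p'_a=p_a(T\cup\{b\})$. Given $c$, $a$ and the set $T\cup\{b\}$, the value of $p'_a$ is fixed and $b$ is uniform in that set. So $\psi_b$ and $\psi[T]$ have the same conditional mean, and
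$$\mathbf E[(\psi_b-\psi[T])(c_a-p'_a)^2]=0.$$
Given $\mathcal F_k$ and $c_b$, the factor $\psi_b-\psi[T]$ is fixed, and $(c_a-p_a)^2-(c_a-p'_a)^2$ has mean $\Delta^2$. Therefore
$$\mathbf E[(\psi_b-\psi[T])\Delta^2]=\mathbf E[(\psi_b-\psi[T])(c_a-p_a)^2].$$
Now average the right side over $b$, given $c$, $T$ and $a$. □

**Lemma 14** *If $g$ is an $\mathcal F_k$-measurable vector with $\langle g^2\rangle\le\tau$ for a constant $\tau$, then*
$$\mathbf E\langle g(c-p)\rangle^2\le\tau\left(1/k+(\mathbf E\kappa_{ab}^2)^{1/2}\right).$$

**Proof** Given $\mathcal F_k$, the mean square is $k^{-2}\sum_{i,j\in U}g_ig_j\kappa_{ij}$. The diagonal contributes at most $\tau/k$. By the Cauchy–Schwarz inequality, the other terms contribute at most $\tau(k^{-2}\sum_{i\ne j}\kappa_{ij}^2)^{1/2}$. Take expectations and apply Jensen's inequality. □

### 8.6 Proofs of Theorems 4 and 5

**Proof of Theorem 4** We may assume that $\rho k\ge1$. For a fixed pool, the weight depends only on $c$. So in applying Lemma 10 we may condition the prior on $\omega=1$; if that event has probability zero there is nothing to prove.

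Let $\psi$ be the indicator of $\Gamma$, and put $\hat\rho=\psi[I]\ge\rho/2$. By (4), the right side of Lemma 13 has absolute value at most $2\sqrt{\hat\rho/k}$, and $\mathbf E|\psi[T]-\hat\rho|\le\sqrt{\hat\rho/k}$. Thus
$$\hat\rho\,\mathbf E\Delta^2\le\mathbf E[\psi_b\Delta^2]+3\sqrt{\hat\rho/k}.$$
By (11),
$$\kappa_{ab}^2\le\mathbf E[\Delta^2\mid\mathcal F_k]=\frac{\kappa_{ab}^2}{p_b(1-p_b)}\le p_b.$$
It follows that $\mathbf E[\psi_b\Delta^2]\le\mathbf E[\psi_bc_b]\le2\rho\beta'$, and hence that
$$\mathbf E\kappa_{ab}^2\le\mathbf E\Delta^2\le9\beta'.$$
Apply Lemma 14 with $g=1-2w$. It shows that the rule $\mathbf E[\theta\mid\mathcal F_k]$ has payoff at most $1/k+3\sqrt{\beta'}$.

The event $G$ depends only on $\mathbf z'$. Given $\mathbf z'$, the two counts defining $\omega^*$ are binomial. Chebyshev's inequality gives
$$\Pr\{G,\ \omega^*=0\}\le\frac2{\rho k}+\frac1{\rho k\beta'}\le3(\rho k)^{-1/2}.$$
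By Lemma 10 and (3), the quantity to be bounded is at most
$$2\big(1/k+3\sqrt{\beta'}\big)+2/k+3(\rho k)^{-1/2},$$
which is of the stated order. □

**Proof of Theorem 5** On $G_V$ the estimation error is at most $V$. So we may assume that $kV\ge1$ and that $v=6V\le1/4$. As before, we may condition the prior on $\sum_ic_i\le vk$. Every vector of posterior means then also has sum at most $vk$.

Apply Lemma 13 with $\psi=c$. Given $c$ and $T$, the index $a$ is uniform on a set of size $2k$. Since $(c_a-p_a)^2\le c_a+p_a$, the conditional mean of $(c_a-p_a)^2$ is at most $v$. Also
$$c[I\setminus(T\cup\{a\})]\le c[I\setminus T]+v/(2k).$$
By (4), the right side of Lemma 13 is therefore at most
$$v\left(2\sqrt{v/(3k)}+v/(2k)\right)\le2v^{3/2}k^{-1/2}.$$

Using (11), put
$$A_1=\mathbf E[c_b\Delta^2]=\mathbf E\frac{\kappa_{ab}^2}{p_b},\qquad A_0=\mathbf E[(1-c_b)\Delta^2]=\mathbf E\frac{\kappa_{ab}^2}{1-p_b}.$$
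Since $c[T]\le v$, we have shown that
$$A_1\le v(A_0+A_1)+2v^{3/2}k^{-1/2}.\tag{12}$$

We next bound $A_0$. The case $p_b\le1/2$ contributes at most $A_1$. The indices with $p_b>1/2$ form at most a fraction $v$ of $I\setminus T$. For such an index with $p_b<1$,
$$\frac{|\kappa_{ab}|}{1-p_b}=\big|\Pr\{c_a=1\mid\mathcal F_k,c_b=0\}-p_a\big|.$$
The square of this quantity has average at most $2vk/(2k-1)\le2v$ over $a$. By the Cauchy–Schwarz inequality, these indices contribute at most $(\mathbf E\kappa_{ab}^2)^{1/2}(2v^2)^{1/2}$. Since $\mathbf E\kappa_{ab}^2\le A_1$,
$$A_0\le A_1+v\sqrt{2A_1}.$$

Substitute this in (12), and use $2v\le1/2$ and $v^2\sqrt{2A_1}\le A_1/4+2v^4$. The result is
$$\mathbf E\kappa_{ab}^2\le A_1\le8v^{3/2}k^{-1/2}+8v^4.\tag{13}$$

Take as the rule $\langle w\rangle+c[T]-2\langle wp\rangle$, clipped to $[0,1]$. By (2), its error before clipping has absolute value
$$\big|\langle c\rangle-c[T]-2\langle w(c-p)\rangle\big|.$$
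By (4), $\mathbf E(\langle c\rangle-c[T])^2\le Cv/k$. Apply Lemma 14 with $g=w\,1_{\{\langle w\rangle\le v\}}$ and $\tau=v$. Together with (13), this bounds the payoff by
$$C\left(V/k+V^{7/4}k^{-1/4}+V^3\right).\tag{14}$$

It remains to treat the event $\omega^*=0$. Given any $\mathbf z'$ with $\mathrm{er}_P(f_0)\le V$, the count $\sum_ic_i^*$ is binomial with mean at most $3kV$. Given any $\mathbf z$ in $G_V$, the number of disagreements between $f$ and $f_0$ on the last $k$ unlabelled examples is binomial with mean at most $2kV$. Chebyshev's inequality gives
$$\Pr\{G_V,\ \omega^*=0\}\le1/(kV).$$
This event therefore contributes at most $V/k$ to the mean squared error.

On $G_V$, truncation at $V$ cannot increase the error. So Lemma 10 and (3) bound the total by an expression of the form (14). Finally, $V/k\le V^{7/4}k^{-1/4}$ because $kV\ge1$. □

### 8.7 Proofs of the lower bounds

Both proofs use the fact that $j$ independent uniform vectors in $\mathbf F_2^{j+1}$ are linearly independent with probability at least
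$$1-\sum_{i=0}^{j-1}2^{i-j-1}\ge\tfrac12.$$
Put $V=d/n$.

**Proof of Theorem 7** Let $X$ consist of a point $*$ and all pairs $(t,u)$ of vectors in $\mathbf F_2^{2d+1}$, with coordinates numbered from $0$. For $0\le j\le2d$ and $a\in\mathbf F_2^{j+1}$, define $h_{j,a}$ to be $1$ at $*$ and wherever $u_j=a\cdot(t_0,\dots,t_j)$, and to be $-1$ elsewhere. Let $\mathcal H$ consist of these functions and the constant $1$. Then $|\mathcal H|\le2^{2d+2}$.

The algorithm counts the number $j$ of sample points other than $*$. If $j\le2d$ and some $h_{j,a}$ is consistent, it returns the first such function. Otherwise it returns any consistent member of $\mathcal H$, or the constant if there is none.

Choose $a_j\in\mathbf F_2^{j+1}$ uniformly and independently for $0\le j\le2d$. Under the corresponding $P$, all labels are $1$. The input is $*$ with probability $1-V$. Otherwise $t$ is uniform and $u_j=a_j\cdot(t_0,\dots,t_j)$ for all $j$. Every member of $\mathcal H$ has error at most $V$.

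By Markov's inequality, the count $j$ is at most $2d$ with probability at least $1/2$. Given such a count, the $j$ observed vectors $(t_0,\dots,t_j)$ are linearly independent with probability at least $1/2$. In that case $a_j$ is, given $\mathbf z$, uniform on two solutions, one of which the algorithm selects. The error is then $0$ or $V/2$ with equal conditional probability.

Any estimate is at distance at least $V/4$ from one of these two values. The failure probability, averaged over $P$, is therefore at least $1/8$. □

**Proof of Theorem 8** Let $X=\{*\}\cup\mathbf F_2^{d+1}$. Give $*$ mass $1-V$, and spread the remaining mass uniformly. Let $\mathcal H$ consist of the functions $(-1)^{a\cdot x}$, each taking the value $1$ at $*$. Distinct members disagree with probability $V/2$. Choose the target uniformly.

Let $\nu$ be the probability that exactly $d$ sample points differ from $*$. With probability at least $\nu/2$, there are exactly $d$ such points and they are linearly independent. Two equally likely targets then remain, and the error is $0$ or $V/2$. As above, the average failure probability is at least $\nu/4$.

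The binomial count has mean and mode $d$, and variance at most $d$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt d$ integers. Hence $\nu\ge3/(20\sqrt d)$, which gives the first bound.

If $d=n$, then $\nu=1$, and every target with $a\ne0$ has $P\{y=1\}=1/2$. Discarding $a=0$ leaves an average failure probability of at least $1/4-2^{-n-1}\ge1/5$. □

## 9 Conclusions and further work

With unlabelled examples, the ability to rerun the algorithm, and a pilot that beats chance, the error of an arbitrary binary learning algorithm can be estimated at every sample size. For large-margin algorithms on separable data, the resulting accuracy at fixed confidence is of smaller order than the resubstitution bound $s/n$ whenever $s\to\infty$ and $s/n\to0$. The labelled sample alone does not allow this in general.

We have not determined the optimal rates. The factor $1/\ln\ln n$ in Theorem 3 comes from the search over scales in Section 8.4, and we do not know whether a power of $n$ is attainable for fixed $\alpha$. When the term $V$ in Theorem 5 is negligible, the best relative mean squared error lies between orders $(nV)^{-1/2}$ and $(nV)^{-1/4}$. It would be interesting to close this gap.

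The main practical question is computational. The pooled estimates run $L$ on all relabellings and reorderings of the pool. We do not know whether polynomially many runs can give comparable guarantees at a prescribed sample size.
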